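# The Limits of Resonant Anomaly Detection with Multiple Imperfect References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resonant anomaly detection compares data with references, such as sidebands and simulations, and every reference describes the background imperfectly. Recent methods combine several references, but it has not been known how much can be gained by doing so. We determine the smallest signal fraction that can be discovered from $n$ events and $k$ conditionally independent resonant features, each with its own family of simulations. No smoothness is assumed of the mismodeling. Each feature is summarized by one function $\rho_j(\theta)$, defined by complex interpolation between its systematic and statistical errors. These functions multiply: up to a factor quasi-polynomial in $k$, the discovery threshold is $1/n+\max_\theta n^{-\theta/2}/\prod_j\rho_j(\theta)$. This gives the exact detection boundary for many features, and we also find the exact systematic floor for every $k$. The optimal weak labels are built from contour averages of complex-valued products. Monotone vote aggregation and real product labels can both be worse by factors exponential in $k$.

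## 1 Introduction

A resonant anomaly detection (AD) search looks for an excess of events in a mass window without committing to a signal model. The background in the window is predicted from a reference: the sidebands in Classification Without Labels (CWoLa) [2, 3], or a reweighted simulation in SALAD [4]. The prediction is never exact, particularly when the mass is correlated with the other features [5]. A search is therefore limited both by statistical error, which shrinks with more data, and by systematic error, which does not.

Chen, Nachman and Sala [1] observed that several references are often available. Their Multi-CWoLa aggregates the votes of several resonant features, and their Multi-SALAD pools several simulations. They proved upper bounds on the generalization error of each method. They also asked how multiple noisy labels are best used, and left open the joint use of multiple features and multiple simulations. We answer these questions in a minimax model that includes systematic error.

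First, we show that discovery and classification are governed by one quantity $\Psi(n)$, the error of the best signed weak label. This step adapts the classical duality theory of convex statistical models [9–11]. It leaves an optimization problem with exponentially many variables, which does not show what any one reference contributes.

Next, we solve this problem one feature at a time. We attach to feature $j$ a *profile* $\rho_j:[0,1]\to[1,\infty)$ that depends only on its own references. Our main result, Theorem 3, is that
$$\Psi(n)\approx\max_{0\le\theta\le1}\frac{n^{-\theta/2}}{\rho_1(\theta)\cdots\rho_k(\theta)} .$$
The profiles play the role that Chernoff's moment generating functions play for a known background.

Finally, we compare ways of aggregating votes. For narrow windows with relative errors $\tau_j$ and $B$ expected background events, the systematic floor is about $2\tau_1\cdots\tau_kB$ signal events. For a count based on a monotone label, such as that of Multi-CWoLa, the errors add instead. With three windows of 10% acceptance and 10% relative error, the two floors are $0.003B$ and at least $0.6B$.

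Valid searches with an imperfect background and one resonant feature are studied in Refs. [6, 7], and Ref. [8] combines biased simulations to infer a signal fraction. Detection boundaries for a known background are given in Refs. [18, 19]. That a product of centered variables has a product of biases is familiar from randomness extraction and multiply robust inference [14–16]. For two factors, such bounds can be optimal without structural assumptions [17]. Our main tool is Calderón's interpolation method [20, 21]. The three-lines theorem has been used for minimax rates in population recovery [22], and matrix geometric means play an analogous multiplicative role in composite quantum testing [23]. To our knowledge, the statistical–systematic trade-off for $k$ references has not been determined before.

Section 2 sets up the problem, Sec. 3 reduces it to signed labels, and Sec. 4 contains the main result. Section 5 concludes. Proofs are in the appendix.

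## 2 Problem Setup

An event has discriminating features $x\in\mathcal X$, resonant features $m=(m^1,\dots,m^k)$, and an unobserved label $y\in\{0,1\}$. We observe $n$ independent copies of $(x,m)$. The distribution of $(x,y)$ is arbitrary, and $\varepsilon=p(y=1)$ is the signal fraction.

Each $m^j$ takes values in a finite set of bins $\Omega_j$. One bin, $\star$, is the signal region, and the others are sidebands. The sidebands contain no signal, so a signal event has $m=(\star,\dots,\star)$, which we also write as $\star$.

The references for feature $j$ specify a compact convex set $\mathcal Q_j(x)$ of possible background spectra on $\Omega_j$, depending measurably on $x$. For instance, it may be the convex hull of the spectra of several simulations and of their allowed SALAD reweightings, enlarged by a tolerance. We assume:

> Given $y=0$, $x$, and possibly a further unobserved variable, the $m^j$ are independent, and the law of $m^j$ belongs to $\mathcal Q_j(x)$.

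A different simulation may thus be right for each feature and each $x$, and the errors of different features may be correlated through $x$ or the unobserved variable.

The *discovery threshold* $\varepsilon^*(n,\delta)$ is the infimum of those $\varepsilon$ for which some test errs with probability at most $\delta$, both under every model with no signal and under every model with signal fraction at least $\varepsilon$. It equals $1$ if no such $\varepsilon\le1$ exists.

Fix $x$. For a real or complex function $\varphi$ of any subset of the resonant features, define
$$\|\varphi\|_{\rm sys}=\max_Q|\mathbb E_Q\varphi|,\qquad \|\varphi\|_{\rm stat}=\max_Q\big(\mathbb E_Q|\varphi|^2\big)^{1/2},$$
where $Q$ ranges over products of laws $Q_j\in\mathcal Q_j(x)$. Clearly $\|\varphi\|_{\rm sys}\le\|\varphi\|_{\rm stat}$. We assume that no reference is exact: for some $R\ge1$,
$$\|\varphi\|_{\rm stat}\le e^R\|\varphi\|_{\rm sys}\quad\text{for every $x$ and every function $\varphi$ of a single feature.}$$
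If $\mathcal Q_j(x)$ allows a relative error $\tau$ in each bin of a spectrum whose bins have probability at least $q$, one can take $e^R=1+1/(\tau q)$. Throughout, $C$ denotes universal constants.

## 3 Signed Labels: Learning from Imperfect References

**Standard weak labels.** CWoLa labels an event by its vote $M_j=\mathbf 1\{m^j=\star\}$. Multi-CWoLa uses the posterior probability of signal given all $k$ votes. Both labels are nonnegative, and both increase with each vote.

### 3.1 Signed Label Method

We allow any real label $\hat y=\varphi_x(m)$ with $\varphi_x(\star)=1$, in the spirit of sPlot weights [12]. On signal, $\hat y=y$. On background, $\hat y$ has bias at most $\|\varphi_x\|_{\rm sys}$ and root mean square at most $\|\varphi_x\|_{\rm stat}$. For real $n\ge1$, define
$$\Psi_x(n)=\min_{\varphi(\star)=1}\max\Big\{\|\varphi\|_{\rm sys},\ \frac{\|\varphi\|_{\rm stat}}{\sqrt n}\Big\},\qquad \Psi(n)=\sup_x\Psi_x(n).\tag{1}$$
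A label is *tuned to $n$* if its objective in (1) is at most $2\Psi(n)$ at every $x$. Near-optimal labels can be chosen measurably in $x$ from a countable dense list.

For discovery, we threshold a median-of-means estimate of $\mathbb E\hat y$. For classification with a loss $\ell$, we follow Ref. [13] and let $\hat f\in\mathcal F$ minimize
$$\hat L(f)=\frac1n\sum_{i=1}^n\big[(1-\hat y_i)\,\ell(f(x_i),0)+\hat y_i\,\ell(f(x_i),1)\big].$$

### 3.2 Theoretical Results

**Theorem 1.** *Let $\delta\le1/4$ and $V=\log(1/\delta)\le n$. Then*
$$\tfrac14\max\{\Psi(n/V),\,V/n\}\ \le\ \varepsilon^*(n,\delta)\ \le\ C\max\{\Psi(n/V),\,V/n\}.$$

Let $L(f)=\mathbb E\,\ell(f(x),y)$, and let $\mathfrak R_n(\ell\circ\mathcal F)$ be the Rademacher complexity of the loss class under the true labels.

**Theorem 2.** *Let $\mathcal F$ be a countable class of binary classifiers with VC dimension $1\le v\le n$, and let $\ell$ take values in $[0,1]$. With a label tuned to $n/v$,*
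$$\mathbb E L(\hat f)-\inf_{\mathcal F}L\ \le\ 2\,\mathfrak R_n(\ell\circ\mathcal F)+C\,\Psi(n/v).$$
*If the sets $\mathcal Q_j$ do not depend on $x$, there is a loss for which every algorithm has worst-case expected excess risk at least $\Psi(n/v)/16$.*

Two points are worth noting:

- The Rademacher term is the usual bound for training on true labels. The term $\Psi$ is the price of using references in their place.
- The constants do not depend on $k$, $R$, the binning or $\mathcal X$. It remains to understand $\Psi$.

## 4 Contour Labels: Combining Multiple References

We now fix $x$ and drop it from the notation.

### 4.1 Contour Label Method

#### 4.1.1 Profiles

Consider maps $F$ that assign a complex function $F(z)$ of the bins to each $z$ in the strip $0\le\operatorname{Re}z\le1$. Call $F$ *admissible* if it is bounded, continuous, analytic in the interior, and satisfies
$$\|F(iu)\|_{\rm sys}\le1,\qquad\|F(1+iu)\|_{\rm stat}\le1\qquad(u\in\mathbb R).$$
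The *profile* of feature $j$ is
$$\rho_j(\theta)=\sup\big\{|F(\theta)(\star)|:\ F\text{ admissible with values in }\mathbb C^{\Omega_j}\big\},\qquad0\le\theta\le1.$$
Write $\rho_A=\prod_{j\in A}\rho_j$ and $\rho=\rho_{[k]}$. Let $e_\star$ be the point mass at $\star$. Taking $F(z)=e^{-Rz}\varphi$ and $F(z)=\varphi$ shows that the endpoint values are the two dual norms of $e_\star$:
$$\rho_j(0)=\min\Big\{\sum_a|c_a|:\ \sum_ac_aQ_a=e_\star,\ Q_a\in\mathcal Q_j\Big\},\qquad\rho_j(1)=\Big(\max_{Q\in\mathcal Q_j}Q(\star)\Big)^{-1/2}.$$
Thus $\rho_j(1)$ is the worst-case significance improvement from the window cut. The value $\rho_j(0)$ measures how hard it is to imitate the signal by a signed combination of simulations, much like the robustness measures of quantum information [24].

#### 4.1.2 Aggregation

For a block $A\subseteq[k]$ and $\theta\in[0,1]$, let $r=|A|R$, and let $\theta'$ be the point of $[\frac1{r+2},1-\frac1{r+2}]$ nearest to $\theta$. Choose admissible $F_j$ with $\prod_{j\in A}F_j(\theta')(\star)\ge0.95\,\rho_A(\theta')$. The *contour label* with budget $s$ is
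$$\varphi_s(m)=\operatorname{Re}\frac1{2\pi}\int_{\mathbb R}e^{s(\theta'+iu)-u^2}\prod_{j\in A}F_j(\theta'+iu)(m^j)\,du.\tag{2}$$
The *candidates* for $(A,\theta)$ are the pairs $(\varphi_s,s)$ with $0\le s\le r$, together with $(\rho_A(1)\mathbf 1_\star,0)$ and $(\prod_{j\in A}\psi_j,r)$. Here $\psi_j$ is real, with $\|\psi_j\|_{\rm sys}=1$ and $\psi_j(\star)=\rho_j(0)$. Algorithm 1 multiplies $O(\log k)$ candidates to match a given sample size.

> **Algorithm 1: Contour labeling**
>
> 1. **Input:** the sets $\mathcal Q_1,\dots,\mathcal Q_k$ and $n$. Set $A=[k]$, $s=\frac12\log n$ and $\lambda=\log(6kR+12)$.
> 2. While $|A|\ge4$:
>    - Let $[\theta_-,\theta_+]\subseteq[0,1]$ be the interval on which $\theta s+\log\rho_A(\theta)$ is within $4\lambda$ of its minimum. Let $\bar\theta$ be its midpoint.
>    - Let $A'$ consist of the $\lfloor|A|/4\rfloor$ features in $A$ with the smallest $\rho_j(\theta_-)\rho_j(\theta_+)/\rho_j(\bar\theta)^2$.
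>    - Select the candidate $(\varphi,s')$ for $(A',\bar\theta)$ that maximizes $e^{-\bar\theta s'}\varphi(\star)$.
>    - Replace $A$ by $A\setminus A'$ and $s$ by $s-s'$.
> 3. **Output:** the product of the selected functions and $\prod_{j\in A}M_j$, normalized to equal $1$ at $\star$.

### 4.2 Theoretical Results

Define
$$E(n)=\max_{0\le\theta\le1}\frac{n^{-\theta/2}}{\rho_1(\theta)\cdots\rho_k(\theta)}.$$

**Theorem 3.** *Let the sets $\mathcal Q_1,\dots,\mathcal Q_k$ be as in Sec. 2, not necessarily equal.*

*(a) For every $n\ge1$,*
$$E(n)\ \le\ \Psi(n)\ \le\ e^{3R}(6kR+12)^{16\log k}\,E(n).$$
*The label of Algorithm 1 satisfies the upper bound.*

*(b) For every $\theta\in[0,1]$ there is a real $n\in[1,e^{2kR}]$ with*
$$\Psi(n)\le(6kR+12)\,n^{-\theta/2}/\rho(\theta).$$

*(c) For every $\delta\le1/4$, with the dependence on $x$ restored,*
$$\lim_{n\to\infty}\varepsilon^*(n,\delta)=\sup_x\frac{2}{1+\rho_{1,x}(0)\cdots\rho_{k,x}(0)}.$$

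Theorems 1 and 3(a) give the detection boundary.

**Corollary 1.** *Suppose that all features have the same set $\mathcal Q_1$, independent of $x$. Fix $a>0$ and $\delta\le1/4$, and let $n=\lceil e^{ak}\rceil$. Then*
$$\lim_{k\to\infty}-\frac1k\log\varepsilon^*(n,\delta)=\min\Big\{a,\ \min_{0\le\theta\le1}\Big[\frac{a\theta}2+\log\rho_1(\theta)\Big]\Big\}.$$

These results can be read as follows:

- The maximizing $\theta$ identifies the regime. The search is statistics-limited at $\theta=1$ and systematics-limited at $\theta=0$. In between, $E(n)$ improves locally like $n^{-\theta/2}$.
- The factor in (a) is subexponential in $k$, but it is large for small $k$. Part (b) shows that each power law forming $E$ is attained somewhere up to a factor $O(kR)$. For small $k$, Lemma 2 also determines $\Psi$ at every $n$, up to logarithms, from single-feature labels.
- The averaging in (2) matters. By Lemma 2, the best real product label can be worse by a factor exponential in $k$, and by an unbounded factor already for $k=2$.

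**Example 1 (narrow windows).** Suppose each feature has one sideband bin, and its background acceptance is known to lie in $[p_j(1-\tau_j),p_j(1+\tau_j)]$. Assume $p_j>0$, $0<\tau_j<1$ and $\sum_jp_j\le1/2$. Writing $e_\star$ as a combination of the two extreme spectra gives $\rho_j(0)=(1-p_j)/(p_j\tau_j)$. The label
$$\varphi=\prod_j\frac{M_j-p_j}{1-p_j}$$
has $\|\varphi\|_{\rm sys}=1/\rho(0)$ and $\|\varphi\|_{\rm stat}^2\le\prod_j\frac{p_j(1+\tau_j)}{1-p_j}\le2/\rho(1)^2$. Hence $\Psi\le\sqrt2E$ here. Put $B=n\prod_jp_j$ and $B_+=B\prod_j(1+\tau_j)$. By Theorem 1, the number of signal events needed for discovery is
$$n\varepsilon^*\asymp V+\sqrt{VB_+}+\tau_1\cdots\tau_k\,B,$$
with universal constants. For identical features, thresholding the mean of a monotone label instead requires at least $2k\tau B$ signal events as $n\to\infty$ (Lemma 1).

**Example 2 (many simulations).** Let $Q$ be a nominal spectrum on $N+1$ bins, and let $h_0=1,h_1,\dots,h_N$ be a real orthonormal basis of $L^2(Q)$. Let $\mathcal Q_j$ be the convex hull of the $2N$ variations $Q(1\pm\tau_ih_i)$, where $\tau_i>0$ and $\tau_i|h_i|\le1$. Set $\tau_0=1$. For $\varphi=\sum_ic_ih_i$,
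$$\max_i\tau_i|c_i|\le\|\varphi\|_{\rm sys}\le2\max_i\tau_i|c_i|,\qquad\|c\|_2\le\|\varphi\|_{\rm stat}\le\sqrt2\|c\|_2.\tag{3}$$
Classical interpolation of weighted $\ell^p$ spaces [21, Ch. 5] then shows that $\rho_j(\theta)$ is within a factor $2$ of the $\ell^{2/(2-\theta)}$ norm of $\big(\tau_i^{\theta-1}h_i(\star)\big)_{i=0}^N$.

## 5 Conclusions and Outlook

We have found how imperfect references combine in resonant AD. Each resonant feature contributes a profile, the profiles multiply, and their product governs both discovery and the cost of weak supervision. Reaching the limit requires signed labels, and in general requires labels that are not products.

Three questions remain. First, we assumed that the sidebands contain no signal. Leakage brings in the variance of the label under the signal, a third norm that our argument does not handle. Second, the sets $\mathcal Q_j(x)$ and conditional independence are inputs here, and validating them on collider data is a separate task. Third, we do not know whether the quasi-polynomial factor in Theorem 3(a) can be made polynomial.

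# Appendix

Appendix A collects notation. Appendix B treats restricted classes of labels and the role of the unobserved variable. Appendix C proves the theorems and does not rely on Appendix B.

## A Glossary

| Symbol | Meaning |
|---|---|
| $\star$, $e_\star$, $\mathbf 1_\star$ | The signal region, its point mass and its indicator |
| $\mathcal Q_j$ | The allowed background spectra of feature $j$ |
| $\mathcal N$ | The convex hull of the products of laws $Q_j\in\mathcal Q_j$ |
| $\Vert\cdot\Vert^*_{\rm sys}$, $\Vert\cdot\Vert^*_{\rm stat}$ | The dual norms, on measures viewed as linear functionals |
| $\rho_A$, $\Lambda_A$ | The product of the profiles in $A$, and its logarithm |
| $K_A(t)$ | The largest $\lvert\varphi(\star)\rvert$ over functions of the features in $A$ with $\Vert\varphi\Vert_{\rm sys}\le1$ and $\Vert\varphi\Vert_{\rm stat}\le t$ |

Taking real parts increases neither norm. So $K_A$, and the dual norms of real measures, are the same over $\mathbb R$ and $\mathbb C$. With $K=K_{[k]}$, we have $\Psi(n)=1/K(\sqrt n)$.

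## B Additional Theoretical Results

### B.1 Monotone Labels Add Their Errors

**Lemma 1.** *Let every acceptance lie in $[p_-,p_+]\subset(0,1)$, where $p_\pm=p(1\pm\tau)$. Let $\varphi$ be a nonconstant, nondecreasing function of the votes. If $\varepsilon<2k\tau p^k$, some model with signal fraction $\varepsilon$ has a smaller mean of $\varphi$ than some model with no signal.*

*Proof.* Up to an additive constant, $\varphi$ is a positive combination of indicators of nonempty, proper, increasing sets. Fix such a set, and let $\mu_\pm$ be its probability when the votes are independent with acceptance $p_\pm$.

For an increasing event, $\log\mu_q/\log q$ is nonincreasing in the acceptance $q$ [25, Theorem 2.38]. Hence $\mu_+\ge\mu_-^\gamma$, where $\gamma=\log p_+/\log p_-<1$. By concavity of $\mu^\gamma$, the ratio $(\mu^\gamma-\mu)/(1-\mu)$ increases with $\mu$. Since $\mu_-\ge p_-^k$,
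$$\frac{\mu_+-\mu_-}{1-\mu_-}\ge\frac{p_+^k-p_-^k}{1-p_-^k}\ge2k\tau p^k>\varepsilon.$$
Thus $(1-\varepsilon)\mu_-+\varepsilon<\mu_+$. Summing over the sets proves the claim. ∎

### B.2 The Loss from Product Labels

Let $\Psi^{\rm prod}(n)$ be the minimum in (1) over real labels of the form $\prod_j\varphi_j(m^j)$.

**Lemma 2.** *(i) For all $n\ge1$, $\Psi^{\rm prod}(n)\le(2\log n+12)^k\,\Psi(n)$.*

*(ii) For every $N$ and $k$ there are an instance of Example 2 and an $n$ for which*
$$\frac{\Psi^{\rm prod}(n)}{\Psi(n)}\ge\frac{\big((N+1)^{3/4}/8\big)^k}{18kN+12}.$$
*Whenever the right side is at least $1$, we also have $\Psi(n)\ge1/n$.*

*Proof.* (i) We use the telescoping decomposition of real interpolation [21, Sec. 3.3]. Let $t=\sqrt n$ and $I=\lceil\log t\rceil$. For feature $j$, take the decompositions $e_\star=a_i+b_i$ in (4) at the parameters $e^i$, $0\le i\le I$. Then $e_\star$ is the sum of the $I+2$ pieces
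$$a_0,\qquad a_i-a_{i-1}=b_{i-1}-b_i\quad(1\le i\le I),\qquad b_I.$$
Assign them the scales $1$, $e^i$ and $e^I$, respectively. A piece of scale $t_j$ has dual statistical norm at most $4K_j(t_j)/t_j$. Unless it is $b_I$, it also has dual systematic norm at most $4K_j(t_j)$.

Let $\|\varphi\|_{\rm sys}\le1$ and $\|\varphi\|_{\rm stat}\le t$. Expand $\varphi(\star)$ into $(I+2)^k$ terms, using one piece from each feature. By Lemma 3(ii), each term has modulus at most
$$4^k\min\Big\{1,\frac t{\prod_jt_j}\Big\}\prod_jK_j(t_j).$$
If a piece $b_I$ occurs, then $\prod_jt_j\ge t$, so only the statistical bound is needed. Without the factor $4^k$, this value is attained by a rescaled product of single-feature maximizers that obeys both constraints. Finally, $4(I+2)\le2\log n+12$.

(ii) Use the bins $1,\dots,N+1$, with $\star=N+1$. Define $Q$ by
$$\pi_i=Q\{i,\dots,N+1\}=\Big(\sum_{l=0}^{i-1}4^{-l}\Big)^{-1}.$$
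For $1\le i\le N$, let $h_i$ equal $0$ below bin $i$, $-2^i/\pi_i$ at bin $i$, and $2^{-i}$ above it. Since $Q(i)=4^{-i}\pi_i\pi_{i+1}$, the $h_i$ have mean zero and are orthonormal. Take $\tau_i=4^{-i}$. Then $\tau_i|h_i|\le1$, and by (3) we may take $R=3N$.

By (3), every single-feature function satisfies
$$|\varphi(\star)|\le\sum_{i\ge0}\min\{2^i\|\varphi\|_{\rm sys},\,2^{-i}\|\varphi\|_{\rm stat}\}\le4\sqrt{\|\varphi\|_{\rm sys}\|\varphi\|_{\rm stat}}.$$
Therefore $\Psi^{\rm prod}(n)\ge4^{-k}n^{-1/4}$ for all $n$. On the other hand,
$$F(z)=\tfrac12(N+1)^{-z/2}\sum_{i=0}^N4^{i(1-z)}h_i$$
is admissible by (3), so $\rho_j(1/2)\ge(N+1)^{3/4}/2$. Theorem 3(b) at $\theta=1/2$ gives the stated ratio.

If the stated bound is at least $1$, the same estimate gives $\Psi(n)\le4^{-k}$. Since $Q(\star)\ge3/4$, we then have $\Psi(n)^2\ge(3/4)^k/n\ge\Psi(n)/n$. ∎

### B.3 Removing the Unobserved Variable

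Suppose that $\mathcal X$ is infinite and the sets $\mathcal Q_j$ do not depend on $x$. The lower bounds on $\varepsilon^*$ then hold even if the features must be independent given $x$ alone.

Indeed, the backgrounds used in their proofs are finite mixtures of products. Let $x$ be uniform on $J$ points, independently of $y$, and assign an independently drawn mixture component to each point. Outside the event that two observations share a point, which has probability at most $n^2/J$, the averaged law of the sample is that of the mixture model. The testing inequalities below are strict, so they persist for large $J$.

## C Proofs

### C.1 Dual Norms

Both norms are multiplicative on products of functions of disjoint sets of features. The dual of a maximum of two norms is the infimal convolution of their duals, so
$$K_A(t)=\min\big\{\|a\|_{\rm sys}^*+t\|b\|_{\rm stat}^*:\ a+b=e_\star\big\},\tag{4}$$
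where $a$ and $b$ may be taken real. The real unit ball of $\|\cdot\|_{\rm sys}^*$ is the convex hull of $\mathcal N\cup(-\mathcal N)$.

**Lemma 3.** *(i) For every functional $b$ there is $P\in\mathcal N$ such that $|b(\varphi)|\le\|b\|_{\rm stat}^*(\mathbb E_P|\varphi|^2)^{1/2}$ for all $\varphi$.*

*(ii) For either norm, and any complex functionals $b_j$ on $\mathbb C^{\Omega_j}$, we have $\|\bigotimes_jb_j\|^*\le\prod_j\|b_j\|^*$.*

*Proof.* (i) Assume $b\ne0$. The quantity $\mathbb E_P|\varphi|^2$ is convex in $\varphi$ and linear in $P$, and $\mathcal N$ is compact and convex. By the minimax theorem,
$$\max_{P\in\mathcal N}\ \inf_{b(\varphi)=1}\mathbb E_P|\varphi|^2=\inf_{b(\varphi)=1}\|\varphi\|_{\rm stat}^2=(\|b\|_{\rm stat}^*)^{-2}.$$
Take a maximizing $P$.

(ii) Let $\psi$ be obtained by applying $b_k$ to the last argument of $\varphi$. Let $Q$ be an allowed product law on the other features. Then
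$$|\mathbb E_Q\psi|=|b_k(\mathbb E_Q\varphi)|\le\|b_k\|_{\rm sys}^*\|\varphi\|_{\rm sys}.$$
Part (i), applied to feature $k$ alone, gives $Q_k\in\mathcal Q_k$ with
$$\mathbb E_Q|\psi|^2\le(\|b_k\|_{\rm stat}^*)^2\,\mathbb E_{Q\otimes Q_k}|\varphi|^2.$$
Thus $\|\psi\|\le\|b_k\|^*\|\varphi\|$ for either norm, and induction finishes the proof. ∎

**Lemma 4.** *Let $t\ge1$ and $\varepsilon=1/(2K(t))$. There are $P_0,P_1\in\mathcal N$ with*
$$\chi^2\big((1-\varepsilon)P_1+\varepsilon e_\star\ \big\|\ P_0\big)\le\frac1{2t^2}.$$

*Proof.* Take $a,b$ from (4), and take $P$ for $b$ from Lemma 3(i). Then $b$ vanishes outside the support of $P$, and
$$b(1)^2\le\sum_m\frac{b(\{m\})^2}{P(m)}\le(\|b\|_{\rm stat}^*)^2.$$
Put $b'=b-b(1)P$ and $a'=a+b(1)P$. Then $\sum_mb'(\{m\})^2/P(m)\le K(t)^2/t^2$. Also $a'$ has mass $1$ and $\|a'\|_{\rm sys}^*\le K(t)$. Hence
$$a'=(1+\beta)P_+-\beta P_-,\qquad P_\pm\in\mathcal N,\quad\beta\ge0,\quad1+2\beta\le K(t).$$
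Let $\gamma=1-\varepsilon(1+\beta)\ge1/2$, and define
$$P_0=\varepsilon(1+\beta)P_++\gamma P,\qquad(1-\varepsilon)P_1=\varepsilon\beta P_-+\gamma P.$$
Both $P_0$ and $P_1$ lie in $\mathcal N$, and $(1-\varepsilon)P_1+\varepsilon e_\star-P_0=\varepsilon b'$. Since $P_0\ge P/2$, the divergence is at most $2\varepsilon^2K(t)^2/t^2=1/(2t^2)$. ∎

### C.2 Proof of Theorem 1

*Lower bound.* Concentrate the discriminating features at one point $x$. Apply Lemma 4 with $t^2=n/V$, so that $\varepsilon=\Psi_x(n/V)/2$. The likelihood ratio of the two $n$-event laws has second moment at most $e^{V/2}$ under the null. By Cauchy–Schwarz, a test of level $\delta$ has power at most
$$(\delta e^{V/2})^{1/2}=\delta^{1/4}<1-\delta.$$
Taking the supremum over $x$ gives $\varepsilon^*\ge\Psi(n/V)/2$.

Next, add a signal fraction $\varepsilon=V/(4n)$ to any fixed background. With probability $(1-\varepsilon)^n\ge\sqrt\delta$, the sample contains no signal event. A test of level $\delta$ therefore misses with probability at least $\sqrt\delta(1-\delta)>\delta$.

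*Upper bound.* We may assume $n\ge16V$. Write $\Psi=\Psi(n/V)$ and use a label tuned to $n/V$. Then
$$|\mathbb E\hat y-\varepsilon|\le2\Psi,\qquad\sigma^2:=\operatorname{Var}\hat y\le\varepsilon+4\Psi^2n/V.$$
Form $\lceil8V\rceil$ disjoint groups of at least $n/(18V)$ events, and let $\hat\varepsilon$ be the median of the group means. By Chebyshev's inequality, each mean is within $9\sigma\sqrt{V/n}$ of $\mathbb E\hat y$ with probability at least $3/4$. By Hoeffding's inequality, with probability at least $1-\delta$,
$$|\hat\varepsilon-\varepsilon|\le20\Psi+9\sqrt{\varepsilon V/n}.$$
The test that rejects when $\hat\varepsilon>20\Psi$ thus has level $\delta$. It has power at least $1-\delta$ whenever $\varepsilon>\max\{80\Psi,324V/n\}$. ∎

### C.3 Proof of Theorem 2

Write $\Psi=\Psi(n/v)$, and let $L_n$ be the empirical loss on the true labels. Then
$$\hat L(f)-L_n(f)=\frac1n\sum_i(\hat y_i-y_i)\,g_f(x_i),\qquad g_f=\ell(f,1)-\ell(f,0).$$
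Here $|g_f|\le1$, and $g_f$ is a fixed affine function of $f$. The mean of each summand has modulus at most $2\Psi$.

For a VC class multiplied by a fixed square-integrable variable $W$, the expected supremum of the centered empirical average is at most $C\sqrt{v\,\mathbb EW^2/n}$ [26, Theorems 2.6.4 and 2.14.1]. With $W=\hat y-y$, we have $\mathbb EW^2\le4\Psi^2n/v$. Hence $\mathbb E\sup_f|\hat L-L_n|\le C\Psi$. For each fixed $f$,
$$L(\hat f)-L(f)\le\sup_{\mathcal F}(L-L_n)+(L_n-L)(f)+2\sup_{\mathcal F}|\hat L-L_n|.$$
Taking expectations and symmetrizing the first term proves the upper bound.

For the lower bound, let $x$ be uniform on $v$ shattered points. Apply Lemma 4 with $t^2=n/v$, so that $\varepsilon=\Psi/2$. At each point, independently choose one of its two models with equal probability. Set $\ell(1,0)=\varepsilon/2$, $\ell(0,1)=1-\varepsilon/2$ and $\ell(y,y)=0$. The best classifier selects exactly the points with signal, and each wrong decision costs $\varepsilon/(2v)$.

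Changing the model at one point gives a $\chi^2$ divergence of at most $1/(2n)$ per event. The two sample laws are therefore at total variation distance at most $\frac12\sqrt{e^{1/2}-1}<\frac12$. Each decision is wrong with probability at least $1/4$, so the average excess risk is at least $\varepsilon/8=\Psi/16$. ∎

### C.4 Proof of Theorem 3

We use Calderón's duality theorem in the following form [20], [21, Corollary 4.5.2]. Take two norms on a finite-dimensional complex space and $0<\theta<1$. Let $\|\varphi\|_\theta$ be the infimum of those $c>0$ for which $\varphi=cF(\theta)$ with $F$ admissible for that pair. Then the dual of $\|\cdot\|_\theta$ is exactly the norm obtained by applying the same construction to the pair of dual norms.

**Lemma 5.** *For all $A$, $t>0$ and $\theta\in[0,1]$, we have $K_A(t)\le t^\theta\rho_A(\theta)$.*

*Proof.* For $\theta\in\{0,1\}$, this follows from Lemma 3(ii). Otherwise, $\rho_j(\theta)$ is the dual $\theta$-norm of $e_\star$. By duality, for every $\eta>0$ there is a bounded family of functionals $G_j(z)$, continuous on the strip and analytic inside it, with $G_j(\theta)=e_\star$ and
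$$\|G_j(iu)\|_{\rm sys}^*,\ \|G_j(1+iu)\|_{\rm stat}^*\le(1+\eta)\rho_j(\theta).$$
Let $\|\varphi\|_{\rm sys}\le1$ and $\|\varphi\|_{\rm stat}\le t$. By Lemma 3(ii), the scalar function
$$z\mapsto t^{-z}\Big(\bigotimes_{j\in A}G_j(z)\Big)(\varphi)$$
has modulus at most $(1+\eta)^{|A|}\rho_A(\theta)$ on both boundary lines. The three-lines theorem gives the same bound at $z=\theta$, where its value is $t^{-\theta}\varphi(\star)$. Let $\eta\to0$. ∎

**Lemma 6.** *Each $\Lambda_j=\log\rho_j$ is convex, nonincreasing and $R$-Lipschitz on $[0,1]$. Every candidate $(\varphi,s)$ for $(A,\theta)$ has $\|\varphi\|_{\rm sys}\le1$ and $\|\varphi\|_{\rm stat}\le e^s$. Some candidate has*
$$\varphi(\star)\ge\frac{e^{\theta s}\rho_A(\theta)}{6|A|R+12}.$$

*Proof.* First allow $\theta'$ in (2) to be any point of $(0,1)$. The product $F=\prod_{j\in A}F_j$ is admissible. The integrand in (2) is $F(z)e^{sz+(z-\theta')^2}$ on the line $\operatorname{Re}z=\theta'$. Its Gaussian decay lets us move this line to either side of the strip. Since $e/(2\sqrt\pi)<1$, this gives
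$$\|\varphi_s\|_{\rm sys}\le1,\qquad\|\varphi_s\|_{\rm stat}\le e^s\qquad(s\in\mathbb R),$$
and the same bounds hold before taking real parts. The two other candidates satisfy these bounds by construction.

By Lemma 5, $|\varphi_s(\star)|\le\min\{\rho_A(0),e^s\rho_A(1)\}$. Fourier inversion now gives
$$0.95\,\rho_A(\theta')\le\int_{\mathbb R}e^{-\theta's}\varphi_s(\star)\,ds\le\frac{\rho_A(1)}{1-\theta'}+r\max_{0\le s\le r}e^{-\theta's}\varphi_s(\star)+\frac{e^{-\theta'r}\rho_A(0)}{\theta'}.$$
The three terms correspond to the three kinds of candidate. Hence some candidate $(\varphi,s)$, with $0\le s\le r$, satisfies
$$\varphi(\star)\ge\frac{0.95\,e^{\theta's}\rho_A(\theta')}{r+1/\theta'+1/(1-\theta')}.\tag{5}$$

Apply (5) and Lemma 5 to $J$ copies of feature $j$. For $0<\theta<1$, they give
$$\Lambda_j(\theta)=\lim_{J\to\infty}\frac1J\max_{0\le s\le JR}\big[\log K_{J\text{ copies}}(e^s)-\theta s\big].$$
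For $\theta\in\{0,1\}$, the identity holds for every $J$, by Lemma 5 and the two product candidates. Each function under the limit is convex, nonincreasing and $R$-Lipschitz in $\theta$. So $\Lambda_j$ is as well.

Finally, take $\theta'$ as in Sec. 4.1.2. The denominator in (5) is then at most $2r+4$. The function $\theta\mapsto\theta s+\Lambda_A(\theta)$ is $r$-Lipschitz, and $|\theta-\theta'|\le1/(r+2)$. Replacing $\theta'$ by $\theta$ in the numerator therefore costs at most a factor $e$. Since $2e/0.95<6$, the lemma follows. ∎

Lemma 5 with $t=\sqrt n$ proves the lower bound in (a). Lemma 6 with $A=[k]$ and $n=e^{2s}$ proves (b). Lemma 6 does not let us prescribe $s$, however, and the next lemma supplies the correction. Put $\lambda=\log(6kR+12)$ and
$$g_A(s)=\min_{0\le\theta\le1}\big[\theta s+\Lambda_A(\theta)\big],$$
so that $E(n)=\exp\big(-g_{[k]}(\tfrac12\log n)\big)$.

**Lemma 7.** *Let $|A|\ge4$ and $s\in\mathbb R$. The block $A'$ and candidate $(\varphi,s')$ selected by one pass of Algorithm 1 satisfy*
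$$\log\varphi(\star)+g_{A\setminus A'}(s-s')\ge g_A(s)-4\lambda.$$

*Proof.* Define the convex functions
$$D(\theta)=\theta s+\Lambda_A(\theta)-g_A(s),\qquad U(\theta)=(\theta-\bar\theta)s'+\Lambda_{A'}(\theta)-\Lambda_{A'}(\bar\theta).$$
Then $D\ge0$, $D(\theta_0)=0$ for some $\theta_0$, and $[\theta_-,\theta_+]=\{D\le4\lambda\}$. By Lemmas 6 and 5, for every $\theta$,
$$\bar\theta s'+\Lambda_{A'}(\bar\theta)-\lambda\le\log\varphi(\star)\le\theta s'+\Lambda_{A'}(\theta).\tag{6}$$
In particular, $U\ge-\lambda$ on $[0,1]$.

The second differences $d_j=\Lambda_j(\theta_-)+\Lambda_j(\theta_+)-2\Lambda_j(\bar\theta)$ are nonnegative, and
$$\sum_{j\in A}d_j=D(\theta_-)+D(\theta_+)-2D(\bar\theta)\le8\lambda.$$
The block $A'$ contains at most a quarter of the features, namely those with the smallest $d_j$. Hence
$$U(\theta_-)+U(\theta_+)=\sum_{j\in A'}d_j\le2\lambda.$$
Together with $U\ge-\lambda$, this gives $U(\theta_\pm)\le3\lambda$. By convexity, $U\le3\lambda$ on $[\theta_-,\theta_+]$.

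The function $H=D-U$ is convex, because it is $\Lambda_{A\setminus A'}$ plus an affine function. We have $H\ge-3\lambda$ on $[\theta_-,\theta_+]$, and $H(\theta_0)\le\lambda$. If $\theta_+<1$, then $D(\theta_+)=4\lambda$, so $\theta_0<\theta_+$ and $H(\theta_+)\ge\lambda\ge H(\theta_0)$. Convexity then gives $H\ge\lambda$ on $[\theta_+,1]$. The same argument applies to the left of $\theta_-$. Thus $H\ge-3\lambda$ on all of $[0,1]$.

The first inequality in (6) now yields
$$\log\varphi(\star)+g_{A\setminus A'}(s-s')\ge g_A(s)-\lambda+\min_\theta H(\theta)\ge g_A(s)-4\lambda.\qquad∎$$

*Upper bound in (a).* Each pass of Algorithm 1 reduces $|A|-3$ to at most $3/4$ of its value. There are therefore at most $4\log k$ passes.

At termination, $|A|\le3$ and some budget $s\in\mathbb R$ remains. The function $\varphi=\min\{1,e^s\}\rho_A(1)\mathbf 1_\star$ has $\|\varphi\|_{\rm sys}\le1$ and $\|\varphi\|_{\rm stat}\le e^s$. If $s\le0$, then $\log\varphi(\star)=s+\Lambda_A(1)\ge g_A(s)$. If $s>0$, then
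$$\log\varphi(\star)=\Lambda_A(1)\ge\Lambda_A(0)-3R\ge g_A(s)-3R.$$

Let $\Phi$ be the product of this function and all the selected candidates. The blocks are disjoint and the budgets sum to $\frac12\log n$. Hence $\|\Phi\|_{\rm sys}\le1$ and $\|\Phi\|_{\rm stat}\le\sqrt n$. Summing Lemma 7 over the passes gives
$$\log\Phi(\star)\ge g_{[k]}(\tfrac12\log n)-16\lambda\log k-3R.$$
The output $\Phi/\Phi(\star)$ therefore has objective at most $e^{3R}(6kR+12)^{16\log k}E(n)$ in (1).

*Proof of (c).* Fix $x$. By Lemma 3(ii) and the product $\prod_j\psi_j$, we have $\|e_\star\|_{\rm sys}^*=\rho(0)$. Thus $e_\star=(1+\beta)P_+-\beta P_-$ with $P_\pm\in\mathcal N$ and $1+2\beta=\rho(0)$. For $\varepsilon=1/(1+\beta)=2/(1+\rho(0))$, this reads
$$(1-\varepsilon)P_-+\varepsilon e_\star=P_+.$$
A model with this signal fraction has the same observable law as a model with no signal. This proves the lower bound for every $n$.

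Conversely, let $b=\sup_x1/\rho_x(0)$ and $b'>b$. The product $\prod_j\psi_j$ shows that $\Psi_x(e^{2kR})\le b$ for every $x$. We can therefore choose a measurable label with $\|\varphi_x\|_{\rm sys}\le b'$ and uniformly bounded statistical norm. Its mean is at most $b'$ without signal, and at least $\varepsilon-(1-\varepsilon)b'$ with signal fraction $\varepsilon$. For fixed $\varepsilon>2b'/(1+b')$, Chebyshev's inequality shows that thresholding the sample mean has error probabilities tending uniformly to zero. Letting $b'\downarrow b$ completes the proof. ∎
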